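# Sharp lower bounds and a cubic threshold for the residual hypothesis in a regularized hybrid algorithm for triple hierarchical variational inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

Ceng, Wong and Yao proved that their regularized hybrid algorithm solves a triple hierarchical variational inequality if its iterates satisfy $\|x_n-y_n\|=o(\theta_n)$. We study when this hypothesis can hold. We take their parameters $\beta_n=n^{-s}$ and $\theta_n=n^{-t}$, upper-level operators defined on the whole Hilbert space, and a feasible set with nonempty relative interior. We find the infimum of $\limsup\|x_n-y_n\|/\theta_n$ over all representations of the feasible set by fixed point, equilibrium and minimization constraints. We also characterize the problems for which some representation satisfies the hypothesis.

The answer contains a phase transition. Suppose that, at the limit of the iterates, the two upper-level operators take nonzero parallel values orthogonal to the feasible set. Then such a representation never exists in codimension one and always exists in codimension at least three. In codimension two it exists exactly when $(t/s)^3+t/s>1$. We also give the classification for semialgebraic data in finite dimensions.

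**MSC:** 47J20; 47J25; 47H05; 47H09; 49J40

**Keywords:** triple hierarchical variational inequality; residual hypothesis; lower bound; mixed equilibrium problem; nonexpansive extension; regularization

## 1 Introduction

Let $H$ be a real Hilbert space, and write $P_K$ for the metric projection onto a closed convex set $K$. Throughout, $F:H\to H$ is $\kappa$-Lipschitzian and $\eta$-strongly monotone, $V:H\to H$ is a $\rho$-contraction, and $S:H\to H$ is nonexpansive. The constants satisfy
$$0<\mu<2\eta/\kappa^2,\qquad 0<\gamma\le\tau:=1-\sqrt{1-\mu(2\eta-\mu\kappa^2)}.$$
Given a nonempty closed convex set $\Omega\subset H$, put
$$\Xi=\{z\in\Omega:\langle(\mu F-\gamma S)z,p-z\rangle\ge0\ \ \forall p\in\Omega\}.$$
The *triple hierarchical variational inequality* (THVI) asks for $x\in\Xi$ such that
$$\langle(\mu F-\gamma V)x,z-x\rangle\ge0,\quad\forall z\in\Xi.\tag{1.1}$$
Problems with three such levels go back to Iiduka [2]; see also [3]. They extend the hierarchical fixed point problems of Moudafi and Maingé [4].

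Ceng, Wong and Yao [1] treat the case $\Omega=\operatorname{Fix}(T)\cap\operatorname{MEP}(\Theta,\varphi)\cap\Gamma$. Here $T$ is a nonexpansive self-mapping of a closed convex set $C$, the set $\operatorname{MEP}(\Theta,\varphi)$ solves a mixed equilibrium problem with resolvents $T_r$, and $\Gamma$ is the set of minimizers over $C$ of a smooth convex function $f$. Their algorithm is
$$\begin{cases}u_n=T_{r_n}x_n,\qquad \tilde u_n=P_C(u_n-\lambda\nabla f(u_n)-\lambda\alpha_nu_n),\\ y_n=\theta_n\gamma Sx_n+(I-\theta_n\mu F)\tilde u_n,\\ x_{n+1}=\beta_n\gamma Vy_n+(I-\beta_n\mu F)T\tilde u_n.\end{cases}\tag{1.2}$$
Their conditions on the parameters include $\theta_n\to0$, $\alpha_n+\beta_n=o(\theta_n)$ and $\theta_n^2=o(\beta_n)$. They show that $\|x_{n+1}-x_n\|=o(\theta_n)$ and that $x_n$ converges strongly to the unique $x^*\in\Omega$ with
$$\langle(\mu F-\gamma V)x^*,p-x^*\rangle\ge0,\quad\forall p\in\Omega.\tag{1.3}$$
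This point does not depend on $S$. To conclude that it solves (1.1), [1, Theorem 3.2(ii)] assumes the *residual hypothesis*
$$\|x_n-y_n\|=o(\theta_n).\tag{R}$$

A hypothesis of this type already occurs in [2]. The usual alternative is a regularity assumption on the lowest level. Yao, Liou and Marino [5] use a linear error bound. For three levels, Shafiei, Kungurtsev and Marecek [6] use bounded linear regularity, and Lampariello, Sagratella and Sasso [7] use a Hölder error bound. Those assumptions concern the data, whereas (R) concerns the iterates. No instance satisfying (R) is exhibited in [1], and to our knowledge the problems for which it can hold have not been identified.

### The problem to study

Problem (1.1) depends on the constraints only through $\Omega$, while (1.2) depends on the mappings chosen to represent $\Omega$. To find the full reach of the theorem, we allow the most favorable choice.

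*How small can $\|x_n-y_n\|/\theta_n$ be made by choosing the representation of $\Omega$, and when can it tend to zero?*

The answer is expressed through
$$v=(\gamma V-\mu F)x^*,\qquad w=(\gamma S-\mu F)x^*,\qquad E=\overline{\operatorname{span}}(\Omega-x^*).\tag{1.4}$$
We call $\dim E^\perp$ the codimension of $\Omega$. Relative interior means interior in $x^*+E$; it is always nonempty in finite dimensions.

Theorem 3.1 gives the lower bound $\liminf\|x_n-y_n\|/\theta_n\ge\|P_Ew\|$. Theorem 3.2 answers both questions for the power parameters of [1, Remark 3.4], provided $\Omega$ has nonempty relative interior.

One might expect (R) to force $w=0$, but it does not. When $v$ and $w$ are nonzero parallel vectors in $E^\perp$ and the codimension is two, (R) is possible exactly when $t/s$ exceeds the real root $0.6823\ldots$ of $a^3+a=1$. Theorem 3.3 shows that the parallel case never occurs for finite-dimensional semialgebraic data.

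Several tools come from earlier work. We compare (1.2) with a regularization path of Browder's type [8]. Normalizing a penalty residual to obtain a multiplier is the idea of McShane's proof of the multiplier rule [9]. Constructing a nonexpansive mapping by prescribing and then extending its values goes back at least to Genel and Lindenstrauss [10]; see [11] for a recent use.

## 2 Preliminaries

Put $B=\mu F-\gamma V$. This mapping is Lipschitzian and $m$-strongly monotone, where $m=\mu\eta-\gamma\rho>0$. We write $X\lesssim Y$ for $X\le KY$, where $K$ depends only on the data under consideration. We write $X\asymp Y$ if also $Y\lesssim X$. The step $\lambda>0$ is fixed.

**Definition 2.1** A *representation* of $\Omega$ is a tuple $(C,T,\Theta,\varphi,f)$ with the following properties, which are those used in [1].

- $C$ is closed and convex, and $T:C\to C$ is nonexpansive.
- $f:C\to\mathbb R$ is convex and differentiable, and $\nabla f$ is $\frac1L$-inverse strongly monotone for some $L<2/\lambda$. For $C=H$ this just means that $\nabla f$ is $L$-Lipschitzian [12].
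- $\varphi:C\to\mathbb R$ is convex and lower semicontinuous.
- $\Theta:C\times C\to\mathbb R$ vanishes on the diagonal and satisfies $\Theta(x,y)+\Theta(y,x)\le0$. It is weakly upper semicontinuous in $x$, and convex and lower semicontinuous in $y$.
- Either $C$ is bounded, or for all $x\in H$ and $r>0$ there is $y\in C$ such that $\Theta(z,y)+\varphi(y)-\varphi(z)+\frac1r\langle y-z,z-x\rangle<0$ for all $z\in C$ of sufficiently large norm.
- $\Omega=\operatorname{Fix}(T)\cap\operatorname{MEP}(\Theta,\varphi)\cap\Gamma$, where $\Gamma=\operatorname{argmin}_Cf$ and
$$\operatorname{MEP}(\Theta,\varphi)=\{x\in C:\Theta(x,y)+\varphi(y)\ge\varphi(x)\ \ \forall y\in C\}.$$

**Lemma 2.2** (see [1, Lemmas 2.6 and 2.12, and (3.6)]) *For $x\in H$ and $r>0$ there is a unique $z=T_rx\in C$ with*
$$\Theta(z,y)+\varphi(y)-\varphi(z)+\tfrac1r\langle y-z,z-x\rangle\ge0,\quad\forall y\in C.$$
*The mapping $T_r$ is firmly nonexpansive, $\operatorname{Fix}(T_r)=\operatorname{MEP}(\Theta,\varphi)$, and $\|T_rx-T_{r'}x\|\le|1-r'/r|\,\|x-T_rx\|$. Moreover, $I-\beta\mu F$ is $(1-\beta\tau)$-Lipschitzian for $0<\beta\le1$.*

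**Lemma 2.3** (Kirszbraun–Valentine [13]; Aschenbrenner–Fischer [14]) *A nonexpansive mapping from a subset of a Hilbert space into that space has a nonexpansive extension to the whole space. In finite dimensions, a semialgebraic nonexpansive mapping has a semialgebraic nonexpansive extension.*

Given a representation and $r>0$, put
$$U=P_C(I-\lambda\nabla f)T_r,\qquad W=TU,\qquad d(x)=x-Ux.$$

**Lemma 2.4** (i) *For all $x,x'\in H$,*
$$\|d(x)-d(x')\|^2\le2\langle d(x)-d(x'),x-x'\rangle\lesssim\langle(I-W)x-(I-W)x',x-x'\rangle.\tag{2.1}$$

(ii) *For $\beta>0$ there is a unique $z_\beta$ with $z_\beta-Wz_\beta+\beta Bz_\beta=0$. Put $d_\beta=d(z_\beta)$. If $\delta=\|x-Wx+\beta Bx\|$, then*
$$\|x-z_\beta\|\lesssim\delta/\beta,\qquad\|d(x)-d_\beta\|\lesssim\delta/\sqrt\beta.\tag{2.2}$$

(iii) *$z_\beta\to x^*$ as $\beta\to0$, and $\|z_\beta-z_{\beta'}\|\lesssim|\beta-\beta'|/\beta$.*

*Proof* Let $\Delta$ denote the difference of the values at $x$ and $x'$. Each of the three factors $N$ of $U$ satisfies $\|\Delta N\|^2\le\|\Delta x\|^2-c\|\Delta(I-N)\|^2$, with $c=1$ or $c=2/(\lambda L)-1$. Adding these inequalities gives one of the same form for $U$. Since $T$ is nonexpansive, for some $c>0$,
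$$c\|\Delta d\|^2\le\|\Delta x\|^2-\|\Delta U\|^2=2\langle\Delta d,\Delta x\rangle-\|\Delta d\|^2\le\|\Delta x\|^2-\|\Delta W\|^2\le2\langle\Delta(I-W),\Delta x\rangle.$$
This proves (i).

The mapping $I-W+\beta B$ is Lipschitzian and strongly monotone, so it has a unique zero. For $x'=z_\beta$ we have
$$\langle\Delta(I-W),\Delta x\rangle+m\beta\|\Delta x\|^2\le\delta\|\Delta x\|.$$
Together with (2.1), this gives (2.2).

Suppose that $Wx=x$. Then $\|x-x^*\|\le\|T_rx-x^*\|$, which forces $T_rx=x$, and (2.1) with $x'=x^*$ gives $Ux=x$. Hence $\operatorname{Fix}(W)=\Omega$.

Monotonicity of $I-W$ yields $m\|z_\beta-x^*\|^2\le\langle v,z_\beta-x^*\rangle$, so the path is bounded. By demiclosedness, its weak cluster points as $\beta\to0$ lie in $\Omega$. Now (1.3) gives $z_\beta\to x^*$. The last estimate is (2.2) with $x=z_{\beta'}$. □

## 3 Main results

We begin with a lower bound that needs no special form of the parameters. Its two assumptions on $\{x_n\}$ are the conclusions of [1, Theorems 3.1(i) and 3.2(i)].

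**Theorem 3.1** *Run (1.2) with any representation of $\Omega$ and with positive parameters such that $\theta_n\to0$ and $\alpha_n+\beta_n=o(\theta_n)$. Suppose that $x_n\to x^*$ and $\|x_{n+1}-x_n\|=o(\theta_n)$. Let $\mathcal N$ be the set of $q\in H$ such that*
$$\langle q,p-x^*\rangle\le0\le\langle q,p'-x^*\rangle,\quad\forall p\in\operatorname{MEP}(\Theta,\varphi)\cap\Gamma,\ \forall p'\in\operatorname{Fix}(T).$$
*Then*
$$\liminf_{n\to\infty}\frac{\|x_n-y_n\|}{\theta_n}\ge\operatorname{dist}(w,\mathcal N)\ge\|P_Ew\|.$$

*Proof* For $p\in\operatorname{MEP}(\Theta,\varphi)\cap\Gamma$ we have $\|\tilde u_n-p\|\le\|x_n-p\|+O(\alpha_n)$. Hence all the sequences are bounded, and $T\tilde u_n=x_{n+1}+O(\beta_n)=x_n+o(\theta_n)$. For $p'\in\operatorname{Fix}(T)$ it follows that $\|x_n-p'\|\le\|\tilde u_n-p'\|+o(\theta_n)$.

We may assume that the lower limit is finite, and pass to a subsequence realizing it. Along this subsequence $\tilde u_n\to x^*$ and
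$$\frac{x_n-y_n}{\theta_n}=\frac{x_n-\tilde u_n}{\theta_n}-w+o(1).$$
Passing to a further subsequence, let $(x_n-\tilde u_n)/\theta_n\rightharpoonup q$. For every $z\in H$,
$$\frac{\|x_n-z\|^2-\|\tilde u_n-z\|^2}{\theta_n}=\Big\langle\frac{x_n-\tilde u_n}{\theta_n},x_n+\tilde u_n-2z\Big\rangle\to2\langle q,x^*-z\rangle.$$
Taking $z=p$ and $z=p'$ shows that $q\in\mathcal N$. The lower limit is at least $\|q-w\|$. Finally, $\mathcal N\subset E^\perp$. □

From now on we run (1.2) for $n\ge2$, from an arbitrary starting point, with the following parameters.

- (P1) $\beta_n=n^{-s}$ and $\theta_n=n^{-t}$, where $0<t<s<2t$ and $s+t<1$.
- (P2) $\alpha_n,r_n>0$, and for some $r>0$ the sequences $\alpha_n$ and $r_n-r$ are $O(n^{-1})$, with first differences $O(n^{-2})$.

These include the parameters of [1, Remark 3.4]. Put $a=t/s\in(\frac12,1)$, so that $\theta_n=\beta_n^a$.

**Theorem 3.2** *Assume (P1) and (P2), and let $\Omega$ have nonempty relative interior. Let $v,w,E$ be as in (1.4).*

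(i) *The infimum of $\limsup_n\|x_n-y_n\|/\theta_n$ over all representations of $\Omega$ equals $\|w\|$ if $v=0$ or $E^\perp=\mathbb Rv$. Otherwise it equals $\|P_Ew\|$.*

(ii) *Some representation of $\Omega$ satisfies (R) if and only if one of the following holds:*

- (a) *$w=0$;*
- (b) *$w\in E^\perp$, and $v,w$ are linearly independent;*
- (c) *$v,w$ are nonzero parallel vectors in $E^\perp$, and $\dim E^\perp\ge3$;*
- (d) *$v,w$ are nonzero parallel vectors in $E^\perp$, $\dim E^\perp=2$, and $a^3+a>1$.*

*For each representation, the validity of (R) is independent of the starting point.*

*Proof* Call a vector $\bar w$ *attainable* if $\beta^{-a}d_\beta\to\bar w$ as $\beta\to0$ for some representation. Step 1 reduces the theorem to finding the attainable vectors. Steps 2–5 contain the constructions, and Steps 6 and 7 the obstructions.

**Step 1.** *For every representation, $x_n\to x^*$, $\|x_{n+1}-x_n\|=O(1/n)$, and*
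$$x_n-y_n=d_{\beta_n}-\theta_nw+o(\theta_n).\tag{3.1}$$
*Moreover, (R) holds if and only if $\beta^{-a}d_\beta\to w$.*

Write (1.2) as $x_{n+1}=\Phi_nx_n$. For large $n$ the mapping
$$I-\lambda\nabla f-\lambda\alpha_nI=(1-\lambda\alpha_n)\Big(I-\frac{\lambda}{1-\lambda\alpha_n}\nabla f\Big)$$
is nonexpansive. By Lemma 2.2 and $\gamma\le\tau$, so is $x_n\mapsto y_n$. Hence $\Phi_n$ is $(1-c_0\beta_n)$-Lipschitzian, where $c_0=\tau-\gamma\rho>0$. Since $\Phi_nx^*-x^*=O(\beta_n)$, the sequence $\{x_n\}$ is bounded.

On bounded sets, $\Phi_n-\Phi_{n-1}=O(\beta_n/n)$ by (P1), (P2) and Lemma 2.2. As $n\beta_n\to\infty$, the numbers $A_n=n\|x_{n+1}-x_n\|$ eventually satisfy
$$A_n\le(1-c_0\beta_n/2)A_{n-1}+O(\beta_n).$$
They are therefore bounded.

Next, $\tilde u_n=Ux_n+O(1/n)$, so $x_n-Wx_n=O(\beta_n)$. Inequality (2.1) with $x'=x^*$ gives $d(x_n)=O(\sqrt{\beta_n})$. Since $\theta_n\le\sqrt{\beta_n}$, we also have $y_n-x_n=O(\sqrt{\beta_n})$. The last line of (1.2) now yields
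$$x_n-Wx_n+\beta_nBx_n=O(\beta_n^{3/2}+1/n).$$
By (2.2), $x_n-z_{\beta_n}\to0$ and
$$d(x_n)-d_{\beta_n}=O(\beta_n+n^{s/2-1})=o(\theta_n).$$
Thus $x_n\to x^*$, and the second line of (1.2) gives (3.1). For $\beta_{n+1}\le\beta\le\beta_n$, Lemma 2.4(iii) gives $d_\beta-d_{\beta_n}=O(1/n)=o(\theta_n)$. This proves the last assertion.

The definition of $d_\beta$ does not involve $\alpha_n$ and is invariant under translations. In Steps 2–7 we may therefore assume that $x^*=0$. Then $v=-B0$, $\Omega\subset E$, and $\langle v,p\rangle\le0$ for $p\in\Omega$.

For $0\le\beta'<\beta$, an unprimed function is evaluated at $\beta$ and a primed one at $\beta'$. We put $\Delta X=X-X'$ and $\omega=1-\beta'/\beta$. A dot denotes the derivative in $\beta$, taken almost everywhere. Asymptotic estimates are for $\beta\to0$, uniformly in $\beta'$.

**Step 2.** *Let $Z$ be a finite-dimensional subspace containing $v$. Let $\zeta(\beta)\in Z$ and $g(\beta)\in Z\cap E^\perp$ be locally Lipschitzian for small $\beta>0$, with $h:=\langle v,\zeta\rangle>0$. Put $\zeta(0)=g(0)=0$. Suppose that*

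- (C1) *$\beta\dot h\ge ch$ for some $c\in(0,1]$, and $\beta^{2a-1}=o(h)$;*
- (C2) *$\|\zeta\|+\beta\|\dot\zeta\|=o(\sqrt h)$ and $\|g\|+\beta\|\dot g\|=O(\beta^a)$;*
- (C3) *$\langle\Delta g,\Delta\zeta\rangle=o(\omega^2\beta h)$.*

*Then some representation of $\Omega$ has $d_\beta=g(\beta)+O(\beta)$.*

By (C1), $h'\le(1-\omega)^ch$. Hence $h\lesssim\beta^c$ and
$$Q:=\Delta\beta\,\Delta h\ge c\,\omega^2\beta h.$$
Integrate the derivative bounds in (C2) when $\beta'\ge\beta/2$, and use the size bounds otherwise. This gives
$$\|\Delta\zeta\|=o(\omega\sqrt h),\qquad\|\Delta g\|+\Delta\beta=O(\omega\beta^a)=o(\sqrt Q).\tag{3.2}$$

Let $\pi=\pi(\beta)\in\Omega$ be the unique solution of
$$\langle B(\pi+\zeta)+v/2,\,p-\pi\rangle\ge0,\quad\forall p\in\Omega.\tag{3.3}$$
By strong monotonicity, $\pi$ is a Lipschitzian function of $\zeta$, and it vanishes when $\zeta=0$. Define
$$z=\pi+\zeta,\quad q=-\beta(Bz+v/2),\quad D_1=\tfrac\beta2v+g,\quad D_2=q-g,\quad u=z-D_1.$$
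To this family we add, for each $p\in\Omega$, a member with $\beta=0$, $\pi=z=u=p$ and $q=D_1=D_2=0$.

Compare a member with parameter $\beta>0$ to any member with parameter $\beta'<\beta$. By (3.2),
$$\Delta q=\tfrac12\Delta\beta\,v-\Delta\beta\,(Bz-B0)-\beta'(Bz-Bz')=\tfrac12\Delta\beta\,v+o(\omega\beta\sqrt h).$$
In particular, $\|\Delta D_1\|^2+\|\Delta D_2\|^2=o(Q)$. Since $q$ is normal to $\Omega$ at $\pi$, we have $\langle\Delta q,\Delta\pi\rangle\ge0$. Since $g\perp E$, we have $\langle\Delta g,\Delta\pi\rangle=0$. Therefore (C3) gives
$$\langle\Delta D_2,\Delta z\rangle\ge\langle\Delta q,\Delta\zeta\rangle-\langle\Delta g,\Delta\zeta\rangle=Q/2+o(Q).$$

If $\beta'>0$, then (3.3) with $p=\pi'$ gives
$$\langle v,\Delta\pi\rangle\ge-2\|Bz-B0\|\,\|\Delta\pi\|=-o(\omega h).$$
If $\beta'=0$, then $\langle v,\Delta\pi\rangle\ge\langle v,\pi\rangle\ge-o(h)$, by (3.3) with $p=0$. In both cases
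$$\langle\Delta D_1,\Delta z\rangle=Q/2+\tfrac12\Delta\beta\langle v,\Delta\pi\rangle+\langle\Delta g,\Delta\zeta\rangle\ge Q/2-o(Q).$$
After restricting the family to sufficiently small $\beta$, we conclude that
$$\langle\Delta D_i,\Delta u\rangle\ge\|\Delta D_i\|^2,\quad i=1,2,$$
for all pairs of members. For two members with $\beta=0$ this is trivial.

Consequently $u\mapsto u-D_2$ is well defined and nonexpansive. Since $D_1\in Z$, so is $P_Zu\mapsto P_Zu-D_1$. By Lemma 2.3 these extend to nonexpansive mappings $T:H\to H$ and $N:Z\to Z$. Put
$$C=H,\qquad\varphi=0,\qquad A=r^{-1}(I-N)P_Z,\qquad\Theta(x,y)=\langle Ax,y-x\rangle.$$
The mapping $A$ is monotone and vanishes on $\Omega$. The function $\Theta$ depends continuously on $(P_Zx,P_Zy)$, so it is weakly continuous. The coercivity condition of Definition 2.1 holds with $y=0$. Moreover $T_r=(I+rA)^{-1}$, so on our family
$$T_rz=u,\qquad Tu=z-D_1-D_2=z+\beta Bz.$$

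It remains to choose $f$. Take an integer $J\ge4/c$ and put
$$f(x)=\psi(\operatorname{dist}(x,\Omega)),\qquad\psi(\xi)=\frac1{\lambda J}\int_0^\xi\min\{\sigma,1\}^J\,d\sigma.$$
The convex function $\psi(\|\cdot\|)$ has a $\lambda^{-1}$-Lipschitzian gradient. The same is then true of $f$, its infimal convolution with the indicator function of $\Omega$. We have $\Gamma=\Omega\subset\operatorname{Fix}(T)\cap\operatorname{MEP}(\Theta,\varphi)$, so we have obtained a representation of $\Omega$.

Finally, $\operatorname{dist}(u,\Omega)\lesssim\sqrt h\lesssim\beta^{c/2}$, so $\nabla f(u)=O(\beta^2)$. Hence $d(z)=D_1+O(\beta^2)$ and $z-Wz+\beta Bz=O(\beta^2)$. By (2.2), $d_\beta=g+O(\beta)$.

**Step 3.** *The vector $0$ is attainable. So is every $\bar w\in E^\perp$ such that $v,\bar w$ are linearly independent.*

For $0$, take $C=H$, $T=P_\Omega$, and $\Theta=\varphi=f=0$. Then $U=I$.

For $\bar w$, choose $e\in\operatorname{span}\{v,\bar w\}$ with $e\perp\bar w$ and $\langle v,e\rangle=1$. Fix $0<c<2a-1$ and put $\zeta=\beta^ce$ and $g=\beta^a\bar w$. Then $h=\beta^c$ and $\langle\Delta g,\Delta\zeta\rangle=0$, so Step 2 applies.

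**Step 4.** *If $0\ne v\in E^\perp$ and $\dim E^\perp\ge3$, then every multiple $\sigma v$ is attainable.*

Choose $e_1,e_2\in E^\perp$ so that $v,e_1,e_2$ are orthogonal and have equal norms. Let $\chi_1$ be the continuous $8$-periodic function that equals $0$ on $[0,3]$, equals $1$ on $[4,7]$, and is affine on $[3,4]$ and $[7,8]$. Put $\chi_2=1-\chi_1$.

Let $X_1,X_2:[0,\infty)\to[1,\infty)$ be continuous with $X_i(0)=1$. Give $X_1$ slope $1$ on the intervals $[8j+1,8j+2]$, give $X_2$ slope $1$ on the intervals $[8j+5,8j+6]$, and give each slope $0$ elsewhere. Then $X_i\to\infty$, and
$$\chi_i(\nu)\ne0\ \Longrightarrow\ X_i\text{ is constant on }[\nu-1,\nu+1].\tag{3.4}$$

Fix $0<c<2a-1$ and $M=4/c$. Evaluate these functions at $\nu=\log_M\log(1/\beta)$, and put
$$\zeta=\beta^c(v-X_1e_1-X_2e_2),\qquad g=\sigma\beta^a\Big(v+\frac{\chi_1}{X_1}e_1+\frac{\chi_2}{X_2}e_2\Big).$$
Then $h=\|v\|^2\beta^c$ and $\beta^{-a}g\to\sigma v$. Conditions (C1) and (C2) hold because $X_i=O(\log\log(1/\beta))$ and $\beta\dot\nu$ is bounded.

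If $|\nu-\nu'|\le1$, then (3.4) and $\chi_1+\chi_2=1$ show that both $g$ and $g'$ are orthogonal to both $\zeta$ and $\zeta'$. Otherwise $\beta'\le\beta^M$, so $\omega\ge\frac12$ and $\|\zeta'\|+\|g'\|\lesssim(\beta')^{c/2}\le\beta^2$. As $\langle g,\zeta\rangle=0$, we get $\langle\Delta g,\Delta\zeta\rangle=O(\beta^2)=o(\beta h)$. Thus (C3) holds.

**Step 5.** *If $0\ne v\in E^\perp$, $\dim E^\perp=2$ and $a^3+a>1$, then every multiple $\sigma v$ is attainable.*

Choose $e\in E^\perp$ with $e\perp v$ and $\|e\|=\|v\|$. For positive functions $k$ and $\varepsilon$ of $\beta$, put
$$\zeta=\beta^ak(\varepsilon v-e),\qquad g=\sigma\beta^a(v+\varepsilon e).$$
Then $h=\|v\|^2\beta^ak\varepsilon$ and $\langle g,\zeta\rangle=0$, which gives (C3) for $\beta'=0$. For $\beta'>0$,
$$\langle\Delta g,\Delta\zeta\rangle=\sigma\|v\|^2(\beta\beta')^a(\varepsilon-\varepsilon')(k'-k).\tag{3.5}$$
We shall let $\varepsilon$ vary only well inside long intervals on which $k$ is constant.

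Choose $a_0<a$ with $a_0^3+a_0>1$. Take $M>a_0^{-2}$ so large that
$$a_1:=\frac{a_0^2(M-1)}{Ma_0-1/a_0}<a.$$
For large $j$ put $b_j=2^{-M^j}$ and $I_j=[b_j^{1/a_0},b_j^{a_0}]$. These intervals are disjoint. Let $k=b_j^{-a_0^2}$ on $I_j$, and let $\log k$ be affine in $\log\beta$ between consecutive intervals. Then
$$-a_1\le\beta\dot k/k\le0,\qquad\beta^{-a_0^3}\le k\le\beta^{-a_0}.\tag{3.6}$$
It suffices to check the second pair of inequalities at the endpoints of the $I_j$. By the first pair, $\beta^ak$ and $\beta k$ increase with $\beta$.

Let $\varepsilon$ be continuous, equal to $1/j$ on $[b_j,b_{j-1}/2]$, and affine on each $[b_j/2,b_j]$. Then $\varepsilon\to0$, $0\le\beta\dot\varepsilon\le2\varepsilon$, and $1/\varepsilon=O(\log\log(1/\beta))$. In particular $\beta^{-a}g\to\sigma v$. From (3.6) we obtain $\beta\dot h\ge(a-a_1)h$ and
$$\frac h{\beta^{2a-1}}\gtrsim\varepsilon\beta^{1-a-a_0^3}\to\infty,\qquad\frac{(\|\zeta\|+\beta\|\dot\zeta\|)^2}h\lesssim\frac{\beta^{a-a_0}}\varepsilon\to0.$$
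So (C1) and (C2) hold.

For (C3) we may assume that $\varepsilon\ne\varepsilon'$ and $k\ne k'$. The first condition gives some $b=b_j$ with $\beta>b/2$ and $\beta'<b$. The second then forces $\beta>b^{a_0}$ or $\beta'<b^{1/a_0}$. In either case $\omega\ge\frac12$ for small $\beta$. By (3.5) and the monotonicity of $\beta^ak$ and $\beta k$,
$$\frac{|\langle\Delta g,\Delta\zeta\rangle|}{\beta h}\lesssim\frac{(\beta')^ak'}{\beta k}\le\begin{cases}b^{a-a_0},&\beta>b^{a_0},\\2b^{a/a_0-1},&\beta'<b^{1/a_0}.\end{cases}$$
Both bounds tend to zero because $b<2\beta$. Thus (C3) holds.

**Step 6.** *Estimates valid for every representation.*

If $v=0$, then $z_\beta=0$ and $d_\beta=0$. Assume that $v\ne0$, so that $z_\beta\ne0$. Now write $z=z_\beta$, $d=d_\beta$ and $h=\langle v,z\rangle$. Applying (2.1) to $z$ and $0$ gives
$$\|d\|^2\le2\langle d,z\rangle\lesssim-\beta\langle Bz,z\rangle\le\beta(h-m\|z\|^2).$$
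Hence
$$0<m\|z\|^2\le h,\qquad\|d\|^2+|\langle d,z\rangle|\lesssim\beta h.\tag{3.7}$$
For $0<\beta'<\beta$, apply (2.1) to $z$ and $z'$. By the monotonicity of $B$ and (3.7), there is a constant $K$ such that
$$0\le\langle\Delta d,\Delta z\rangle\lesssim-\Delta\beta\langle Bz,\Delta z\rangle\le\Delta\beta\,\big(h-h'+K\sqrt{hh'}\big).$$
Thus $h'\lesssim h$, and then $\langle\Delta d,\Delta z\rangle=O(\beta h)$. Together with (3.7), this gives
$$h'\lesssim h,\qquad|\langle d,z'\rangle+\langle d',z\rangle|\lesssim\beta h\qquad(0<\beta'\le\beta).\tag{3.8}$$

Suppose in addition that $v\in E^\perp$. For $p$ in a fixed bounded subset of $\Omega$, (2.1) gives
$$0\le\langle d,z-p\rangle\lesssim-\beta\langle Bz,z\rangle+\beta\langle Bz-B0,p\rangle\lesssim\beta\sqrt h.$$
So $|\langle d,p\rangle|\lesssim\beta\sqrt h$. Since $\Omega$ contains a ball of $E$, it follows that $\|P_Ed\|\lesssim\beta\sqrt h$. Therefore $g:=P_{E^\perp}d$ satisfies
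$$|\langle g,z'\rangle+\langle g',z\rangle|\lesssim\beta h\qquad(0<\beta'\le\beta).\tag{3.9}$$
If $E^\perp=\mathbb Rv$, then (3.9) with $\beta'=\beta$ gives $g=O(\beta)$, and hence $d_\beta=O(\beta)$.

**Step 7.** *If $0\ne v\in E^\perp$, $\dim E^\perp=2$ and $a^3+a\le1$, then no nonzero multiple of $v$ is attainable.*

Suppose the contrary, and keep the notation of Step 6. Choose a unit vector $e\in E^\perp$ orthogonal to $v$. For small $\beta$ write
$$g=\sigma(v+\varepsilon e),\qquad\xi=\langle e,z\rangle.$$
The functions $\sigma,\varepsilon,\xi$ are continuous, $|\sigma|\asymp\beta^a$, and $\varepsilon\to0$. We shall contradict this last limit.

Taking $\beta'=\beta$ in (3.9) gives
$$|h+\varepsilon\xi|\lesssim\beta^{1-a}h.\tag{3.10}$$
Thus $|\varepsilon\xi|\asymp h>0$, and each of $\sigma,\varepsilon,\xi$ has constant sign near $0$. Put $k=|\xi/\sigma|$. By (3.7),
$$\beta^{2a-1}\lesssim h\lesssim|\xi|\lesssim\sqrt h\lesssim1,\qquad|\xi|\asymp\beta^ak,\qquad k\gtrsim\beta^{a-1}.\tag{3.11}$$
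We have the identity
$$(\varepsilon-\varepsilon')(\sigma\xi'-\sigma'\xi)=\langle g,z'\rangle+\langle g',z\rangle-\sigma(h'+\varepsilon'\xi')-\sigma'(h+\varepsilon\xi).$$
Its right side is $O(\beta h)$ by (3.8)–(3.10). Dividing by $|\varepsilon\sigma'\xi|\asymp(\beta')^ah$, we obtain
$$\Big|1-\frac{\varepsilon'}\varepsilon\Big|\,\Big|1-\frac{k'}k\Big|\lesssim\frac\beta{(\beta')^a}\qquad(0<\beta'\le\beta).\tag{3.12}$$

Let $\delta>0$ be small; the implied constants below do not depend on it. Call $b>0$ *$\delta$-active* if
$$b^{1-a}\le\delta^{16}\quad\text{and}\quad\Big|\log\frac{\varepsilon(b/2)}{\varepsilon(b)}\Big|\ge\delta.$$
For such $b$ put $b_+=\delta^2b^a$ and $b_-=(b/\delta^2)^{1/a}$. Then $b_-\le b/2$ and $b\le\delta^{14}b_+$. We claim that
$$k(\beta)\asymp k(b)\quad\text{for all }\beta\in[b,b_+]\cup\{b_-\}.\tag{3.13}$$

First, (3.12) for the pair $b,b/2$ gives $k(b/2)/k(b)=1+O(\delta)$. Given $\beta$ as in (3.13), some $\hat b\in\{b,b/2\}$ satisfies $|\log(\varepsilon(\beta)/\varepsilon(\hat b))|\ge\delta/2$. Apply (3.12) to $\beta$ and $\hat b$, taken in decreasing order. The first factor on the left is at least $\delta/4$. The right side is $O(\delta^2)$, since $b_+/b^a=b/b_-^a=\delta^2$. Hence $k(\beta)/k(\hat b)=1+O(\delta)$, which proves (3.13).

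By (3.11) and (3.13),
$$|\xi(b_+)|\asymp b_+^ak(b_-)\gtrsim b_+^ab_-^{a-1}=\delta^{2(a+1/a-1)}\,b^{(a^3+a-1)/a}\ge\delta^3.$$
Here we used $a^3+a\le1$ and $a+1/a<5/2$. The same estimates give $|\xi(\delta^{14}b_+)|\asymp\delta^{14a}|\xi(b_+)|\lesssim\delta^7$. Consequently
$$h(b_+)\gtrsim\delta^6,\qquad h(\delta^{14}b_+)\lesssim\delta^7.\tag{3.14}$$

Suppose that some $\tilde b\le\delta^{28}b$ is also $\delta$-active. Then $\tilde b_+\le\delta^{14}b_+$, so (3.8) and (3.14) yield
$$\delta^6\lesssim h(\tilde b_+)\lesssim h(\delta^{14}b_+)\lesssim\delta^7.$$
This is impossible for small $\delta$. Hence only $O(\log(1/\delta))$ of the numbers $2^{-j}$ are $\delta$-active. Also, only $O(\log(1/\delta))$ of them violate $b^{1-a}\le\delta^{16}$.

For $j$ beyond a fixed index put $\ell_j=|\log(\varepsilon(2^{-j-1})/\varepsilon(2^{-j}))|$. We have shown that
$$\#\{j:\ell_j\ge\delta\}=O(\log(1/\delta))\quad\text{as }\delta\to0.$$
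Summing over dyadic $\delta$ gives $\sum_j\ell_j<\infty$. Thus $\varepsilon(2^{-j})$ has a nonzero limit, which is the required contradiction.

**Step 8.** *Conclusion.*

If $v=0$ or $E^\perp=\mathbb Rv$, then $d_\beta=O(\beta)$ by Step 6. By (3.1), $\|x_n-y_n\|/\theta_n\to\|w\|$ for every representation. In all other cases, Step 3 provides a dense set of attainable vectors $\bar w$ in $E^\perp$, and each gives the limit $\|\bar w-w\|$. Theorem 3.1, which applies by Step 1, supplies the matching lower bound. This proves (i).

In (ii), sufficiency follows from Steps 1 and 3–5. Conversely, let (R) hold with $w\ne0$. Theorem 3.1 gives $w\in E^\perp$, and (i) excludes both $v=0$ and $E^\perp=\mathbb Rv$. By Step 7, only (b), (c) and (d) remain. The criterion in Step 1 does not involve the starting point. □

The curves in Steps 4 and 5 change regime infinitely often. The next result shows that no semialgebraic construction can replace them.

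**Theorem 3.3** *Assume (P1) and (P2). Let $H$ be finite-dimensional, and let $\Omega,F,V$ be semialgebraic. Some semialgebraic representation of $\Omega$ satisfies (R) if and only if one of the following holds:*

- (a) *$w=0$;*
- (b) *$w\in E^\perp$, the vectors $v,w$ are linearly independent, and $t/s$ is rational.*

*Proof* For sufficiency use Step 3 with $c$ rational. The family in Step 2 is then semialgebraic, and so is $f$. By Lemma 2.3, the extensions $T$ and $N$ can be chosen semialgebraic.

Conversely, let a semialgebraic representation satisfy (R) with $w\ne0$. By Theorem 3.2, $w\in E^\perp$ and $v\ne0$. Normalize $x^*=0$ as before. The bounded curves $z_\beta$ and $d_\beta$ are semialgebraic, so near $0$ they have convergent Puiseux expansions [15]:
$$z_\beta=\sum_jz^{(j)}\beta^j,\qquad d_\beta=\sum_id^{(i)}\beta^i.$$
The exponents are nonnegative rationals with a common denominator. By Step 1, the leading term of $d_\beta$ is $w\beta^a$. Hence $a$ is rational.

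By (3.7), $h=\langle v,z_\beta\rangle\gtrsim\beta^{2a-1}$. The leading exponent $c$ of $h$ therefore satisfies $c\le2a-1<a$, and $\langle v,z^{(c)}\rangle\ne0$. Take $\beta'=\nu\beta$ in (3.8), with $0<\nu\le1$ fixed. This gives
$$\sum_{i,j}\langle d^{(i)},z^{(j)}\rangle(\nu^i+\nu^j)\beta^{i+j}=O(\beta^{1+c}).$$
Since $a<1$, the coefficient of $\beta^{a+c}$ vanishes for every $\nu$. This coefficient is a finite linear combination of powers of $\nu$. As $i\ge a>c$ throughout, the power $\nu^c$ occurs in it only for $(i,j)=(a,c)$. Thus $\langle w,z^{(c)}\rangle=0$, so $w$ is not parallel to $v$. □

**Remark 3.4** Case (b) of Theorem 3.2 occurs already for two projections in the plane. The example uses a tangency of the kind familiar from slow alternating projections; compare [16].

Put $b=a/(2a-1)>1$. Take $H=C=\mathbb R^2$, $F=I$, $\mu=\gamma=1$, $V\equiv(b,0)$, $S\equiv(0,1)$, and $\Theta=\varphi=0$. Let
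$$K_1=\{\xi_2\le0\},\quad K_2=\{\xi_2\ge\max(\xi_1,0)^b\},\quad f=\tfrac1{2\lambda}\operatorname{dist}(\cdot,K_1)^2,\quad T=P_{K_2}.$$
Then $U=P_{K_1}$, $x^*=0$ and $w=(0,1)$. Direct substitution gives
$$z_\beta=\Big(\sigma+b\sigma^{2b-1},\frac{\sigma^b}{1+\beta}\Big),\quad\text{where }\sigma>0\text{ solves }\beta\sigma+(1+\beta)b\sigma^{2b-1}=\beta b.$$
Hence $\sigma^{2b-1}\sim\beta$ and $\beta^{-a}d_\beta\to w$. By Step 1, (R) holds.

**Remark 3.5** The cubic threshold appears in a very simple family. Let $S=V$, let $\Omega$ be a closed affine subspace, and suppose that $v\ne0$. Then $\Xi=\{x^*\}$ and $w=v\in E^\perp$. Under (P1) and (P2), the algorithm solves (1.1) for every representation.

Nevertheless, if $\Omega$ is a hyperplane, no representation satisfies (R). If $\Omega$ has codimension two and $s=0.5$, some representation satisfies (R) when $t=0.35$, and none does when $t=0.34$.

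**Remark 3.6** Our results delimit [1, Theorem 3.2(ii)] as follows.

(a) Hypothesis (R) can be weakened to $\liminf\|x_n-y_n\|/\theta_n=0$. Theorem 3.1 then gives $w\in E^\perp$, so $x^*\in\Xi$ and $x^*$ solves (1.1).

(b) It cannot be weakened to $\limsup\|x_n-y_n\|/\theta_n\le\delta$ for any $\delta>0$. Take $\Omega=[0,1]\subset\mathbb R$ with the first representation in Step 3. Let $F=I$, $\mu=\gamma=1$, $V=0$ and $Sx=x+\delta$. The ratio tends to $\delta$ and $x_n\to0$, whereas $\Xi=\{1\}$.

(c) Even the weakened hypothesis in (a) forces $\mu Fx^*=\gamma Sx^*$ when $\Omega$ has an interior point. It forces $\Xi=\Omega$ when $\mu F-\gamma S$ is constant, that is, when the middle level minimizes a linear function. So (R) cannot take the place of the regularity assumptions in [5–7].

(d) For a fixed representation and fixed $r$, if $w\ne0$, then Step 1 shows that (R) holds for at most one value of $t/s$.

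(e) The relative interior is used only to bound $P_Ed_\beta$ in Step 6. The sufficiency of conditions (a)–(d) of Theorem 3.2 therefore holds for every nonempty closed convex $\Omega$. We do not claim their necessity when the relative interior is empty, or for parameters outside (P1) and (P2).
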